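\documentclass{article}
\usepackage{spconf,amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Asm}{Assumption}
\DeclareMathOperator{\spr}{sp}
\newcommand{\T}{\mathsf{T}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\title{Short Proofs for Social Learning Under Inferential Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\name{}
\address{}
\allowdisplaybreaks

\begin{document}
\ninept
\maketitle

\begin{abstract}
Agents that falsify their likelihood functions can make a social learning network adopt the wrong hypothesis. Ntemos, Bordignon, Vlaski and Sayed found the threshold at which this happens, and showed that one informative adversary can cross it without knowing the true state. In this work, we give short, self-contained proofs of both results. The threshold follows from one deterministic inequality and the ordinary strong law of large numbers. No limit of matrix powers, spectral estimate or concentration bound is used. The whole family of attacks proposed by those authors is then verified, with one sign corrected, by a computation that needs no case distinctions. We also give a more direct attack, whose validity and success can be read off from its definition.
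\end{abstract}

\section{Introduction and related work}
In \emph{social learning} \cite{Molavi,Lalitha,Nedic,Shahrampour,Matta}, agents on a graph try to identify an unknown state by alternating between private Bayesian updates and the pooling of beliefs with their neighbors. An \emph{inferential attack} leaves this protocol intact, but replaces the likelihood functions of some agents by distorted ones. The central result of Ntemos, Bordignon, Vlaski and Sayed \cite{Source} has two parts. A threshold rule decides whether the network learns or is misled \cite[Thm.~1]{Source}, and an explicit family of distortions misleads it under both hypotheses \cite[Thm.~2]{Source}. Proofs are omitted in \cite{Source} and are deferred to appendices in the longer version \cite{Deception}.

Convergence results of the first kind are usually proved by expanding the log-belief ratios back to time zero. This gives a sum of random terms whose weights are entries of powers of the combination matrix and change with the horizon. One approach passes to the limit of these powers and splits the sum so that a law of large numbers applies \cite{Lalitha,Matta}. Another combines a quantitative mixing bound with a concentration inequality \cite{Shahrampour,Nedic}, and is still followed in recent work \cite{Farres}. These methods also serve other purposes, such as unbounded observations or finite-time rates. For the second result, the method described in the main text of \cite{Deception} is to linearize two inequalities by a change of variables, determine the planar region that they define, and map its points back to probability mass functions (PMFs).

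We shorten this development in three places. First, we never form the weighted sum. The centrality-weighted average of the log-belief ratios is an ordinary random walk, and a single self-loop keeps every agent within a constant of it. Second, we do not determine the feasible region. One identity gives both attack inequalities, and these inequalities themselves force the distorted likelihoods to be PMFs. Finally, we show that the existence of a successful attack can be proved without solving any system at all. We do not treat the auxiliary optimization problems in \cite[Thms.~3 and 4]{Source}.

Several ingredients come from earlier work. Averaging the recursion against the Perron eigenvector appears, for example, in \cite{Rahimian}. A bounded gap between each agent and a centralized learner is obtained in \cite{Shahrampour} from the spectral gap. We get it from Markov's classical argument that a stochastic matrix with a positive column shrinks the range of a vector (see \cite{Seneta}), which we reproduce in full. The logarithmic coordinates in Theorem~\ref{known} are those of \cite{Source,Deception}. The set and the midpoint threshold in Theorem~\ref{unknown} are those of the Scheff\'e test \cite{Devroye}. Apart from the existence of the Perron eigenvector, which is needed to state the theorems, their proofs quote only the strong law of large numbers.

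\section{System Model}
We adopt the model of \cite{Source}. A set $\mathcal{N}$ of $N$ agents is divided into normal agents $\mathcal{N}^n$ and malicious agents $\mathcal{N}^m$. No agent knows the true state $\theta^{\star}\in\Theta=\{\theta_1,\theta_2\}$. For $j\in\{1,2\}$, we write $j'$ for the other index.

At each time $i\geq1$, agent $k$ observes $\bzeta_{k,i}$ in a finite set $\mathcal{Z}_k$ with $|\mathcal{Z}_k|\geq2$. Its observations are independent and identically distributed (i.i.d.) over time with PMF $L_k(\cdot|\theta^{\star})$. Independence across agents is not required. We abbreviate $L_k(\cdot|\theta)$ to $L_k(\theta)$, and call agent $k$ \emph{informative} if $L_k(\theta_1)\neq L_k(\theta_2)$. Its belief at time $i$ is a PMF $\bmu_{k,i}$ on $\Theta$.

\begin{Asm}{\bf (Finite divergences)}.\label{a1}
Every agent $k$ has $D_{KL}(L_k(\theta^{\star})\|L_k(\theta))<\infty$ for $\theta\neq\theta^{\star}$.
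\end{Asm}
\begin{Asm}{\bf (Positive priors)}.\label{a2}
All initial beliefs $\mu_{k,0}(\theta)$ are positive.
\end{Asm}
When a statement covers both values of $\theta^{\star}$, Assumption~\ref{a1} is understood for both. In that case $L_k(\theta_1)$ and $L_k(\theta_2)$ have the same support.

\section{Social Learning with Adversaries}
Each adversary $k$ selects distorted PMFs $\widehat{L}_k(\theta_1),\widehat{L}_k(\theta_2)$. Setting $\widehat{L}_k=L_k$ for normal agents, all agents follow
\begin{align}
\bpsi_{k,i}(\theta)&\propto\widehat{L}_k(\bzeta_{k,i}|\theta)\,\bmu_{k,i-1}(\theta),\label{adapt}\\
\bmu_{k,i}(\theta)&\propto\prod_{\ell\in\mathcal{N}}\bpsi_{\ell,i}(\theta)^{a_{\ell k}},\label{combine}
\end{align}
where $\propto$ denotes normalization. The combination matrix $A=[a_{\ell k}]$ is nonnegative and its columns sum to one.

\begin{Asm}{\bf (Strong connectivity)}.\label{a3}
A path of positive weights leads from each agent to each other agent, and $a_{rr}>0$ for some agent $r$.
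\end{Asm}
\begin{Asm}{\bf (Floor on distorted PMFs)}.\label{a4}
All entries of the adversaries' distorted PMFs are at least $\epsilon$.
\end{Asm}
Throughout, $0<\epsilon<\min_k1/|\mathcal{Z}_k|$. Let $u$ be the Perron eigenvector of $A$, so that $Au=u$, $u_k>0$ and $\sum_ku_k=1$. The divergence of the normal subnetwork and the contribution of an adversary $\ell$ are
\begin{align}
S_j&\triangleq\sum_{k\in\mathcal{N}^n}u_kD_{KL}\big(L_k(\theta_j)\|L_k(\theta_{j'})\big)\geq0,\\
R_{\ell,j}&\triangleq u_{\ell}\sum_{\zeta}L_{\ell}(\zeta|\theta_j)\log\frac{\widehat{L}_{\ell}(\zeta|\theta_{j'})}{\widehat{L}_{\ell}(\zeta|\theta_j)},\label{R}
\end{align}
where the last sum runs over the support of $L_{\ell}(\theta_j)$. The following result is \cite[Thm.~1]{Source}, with Assumption~\ref{a4} slightly relaxed.

\begin{Thm}{\bf (Threshold for belief convergence)}.\label{threshold}
Let $\theta^{\star}=\theta_j$ and let Assumptions \ref{a1}--\ref{a3} hold. Suppose that the distorted PMFs of each adversary $\ell$ are positive on the support of $L_{\ell}(\theta_j)$, as is the case under Assumption~\ref{a4}. Put
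\begin{align}
\gamma_j\triangleq\sum_{\ell\in\mathcal{N}^m}R_{\ell,j}-S_j.
\end{align}
Then, almost surely (a.s.) and for every agent $k$:
\begin{enumerate}
\item $\bmu_{k,i}(\theta^{\star})\to0$ if $\gamma_j>0$ (the network is misled).
\item $\bmu_{k,i}(\theta^{\star})\to1$ if $\gamma_j<0$ (the network learns).
\end{enumerate}
\end{Thm}

\begin{proof}
Let $P=A^{\T}$, and define vectors $\blam_i,\bxi_i$ by
\begin{align*}
\blam_{k,i}=\log\frac{\bmu_{k,i}(\theta_{j'})}{\bmu_{k,i}(\theta_j)},\qquad
\bxi_{k,i}=\log\frac{\widehat{L}_k(\bzeta_{k,i}|\theta_{j'})}{\widehat{L}_k(\bzeta_{k,i}|\theta_j)}.
\end{align*}
The likelihoods in $\bxi_{k,i}$ are a.s.\ positive (for normal agents, by Assumption~\ref{a1}) and take finitely many values. Hence, a.s., all $|\bxi_{k,i}|$ are bounded by a constant $C$. The vector $\lambda_0$ is finite, and \eqref{adapt}--\eqref{combine} become
\begin{align}
\blam_i=P(\blam_{i-1}+\bxi_i).\label{rec}
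\end{align}

\emph{The average.} Since $u^{\T}P=u^{\T}$, the strong law of large numbers, applied to each agent, gives
\begin{align}
\frac{u^{\T}\blam_i}{i}=\frac{u^{\T}\lambda_0}{i}+\sum_{k}u_k\,\frac1i\sum_{t=1}^{i}\bxi_{k,t}\longrightarrow\gamma_j\quad\text{a.s.}\label{walk}
\end{align}

\emph{The spread.} Write $\spr(z)=\max_kz_k-\min_kz_k$. Every agent is joined to $r$ by a path of exactly $N$ steps, because a shorter path can be padded with the self-loop. Thus $\delta\triangleq\min_k[P^N]_{kr}>0$. Each entry of $P^Nz$ is then the common term $\delta z_r$ plus $1-\delta$ times a convex combination of entries of $z$, so $\spr(P^Nz)\leq(1-\delta)\spr(z)$. By \eqref{rec}, each entry of $\blam_{i+N}-P^N\blam_i$ is at most $NC$ in absolute value. Therefore
\begin{align}
\spr(\blam_{i+N})\leq(1-\delta)\spr(\blam_i)+2NC.\label{spread}
\end{align}
The bound $\spr(\blam_i)\leq K\triangleq\spr(\lambda_0)+2NC/\delta$ holds for $i<N$ by \eqref{rec}, and \eqref{spread} carries it from $i$ to $i+N$. It thus holds for all $i$.

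As $u^{\T}\blam_i$ lies between the extreme entries of $\blam_i$, we obtain
\begin{align}
|\blam_{k,i}-u^{\T}\blam_i|\leq K.\label{gap}
\end{align}
By \eqref{walk}, $\blam_{k,i}/i\to\gamma_j$ a.s. Both claims now follow from $\bmu_{k,i}(\theta^{\star})=1/(1+e^{\blam_{k,i}})$.
\end{proof}

The same proof covers the boundary case $\gamma_j=0$ when the vectors $(\bzeta_{k,i})_{k\in\mathcal{N}}$ are i.i.d.\ over time. By the Chung--Fuchs theorem \cite{Chung}, a real random walk with i.i.d.\ zero-mean steps a.s.\ returns infinitely often to every neighborhood of its starting point. Applying this to $u^{\T}\blam_i$ and using \eqref{gap}, we see that a.s.\ no agent's belief converges to either state. This observation is not used below.

\subsection{Attacks with known network divergence}
By Theorem~\ref{threshold}, the adversaries succeed under both hypotheses if $\gamma_1,\gamma_2>0$. We recall the construction of \cite{Source} for an informative adversary $\ell$, dropping the index $\ell$ from its parameters.

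Select two observations $\zeta^1,\zeta^2$ such that, with $p_j=L_{\ell}(\zeta^j|\theta_1)$ and $q_j=L_{\ell}(\zeta^j|\theta_2)$,
\begin{align}
d\triangleq p_1q_2-p_2q_1\neq0.
\end{align}
Such a pair exists because distinct PMFs are not proportional. The two PMFs have the same support, so $d\neq0$ makes all four numbers positive. Put
\begin{align}
x_1'=\frac{q_2S_1+p_2S_2}{u_{\ell}d},\qquad x_2'=-\frac{q_1S_1+p_1S_2}{u_{\ell}d}.\label{vertex}
\end{align}
The minus sign in $x_2'$ is absent in \cite{Source}. It is necessary, since without it the construction can produce negative probabilities (see Sec.~\ref{example}). Take any $s$ with $sd>0$ and any $\beta$ strictly between $-p_1/p_2$ and $-q_1/q_2$, and let
\begin{align}
x_1=x_1'+s,\qquad x_2=x_2'+\beta s.
\end{align}
With $\alpha=1-(|\mathcal{Z}_{\ell}|-2)\epsilon>0$, define
\begin{align}
\epsilon_1=\frac{\alpha e^{x_1}(e^{x_2}-1)}{e^{x_2}-e^{x_1}},\qquad
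\epsilon_2=\frac{\alpha(1-e^{x_1})}{e^{x_2}-e^{x_1}}.\label{masses}
\end{align}
The distorted likelihoods are given by the table
\begin{align}
\begin{array}{c|ccc}
&\zeta^1&\zeta^2&\text{any other }\zeta\\ \hline
\rule{0pt}{11pt}\widehat{L}_{\ell}(\theta_1)&\alpha-\epsilon_2&\epsilon_2&\epsilon\\
\rule{0pt}{11pt}\widehat{L}_{\ell}(\theta_2)&\epsilon_1&\alpha-\epsilon_1&\epsilon
\end{array}\label{table}
\end{align}
In \cite[Thm.~2]{Source}, the parameters are further restricted by
\begin{align}
|x_1|,|x_2|<\log\frac{\alpha-\epsilon}{\epsilon}.\label{box}
\end{align}
The next result covers all choices, whether or not they obey \eqref{box}.

\begin{Thm}{\bf (Deception with known divergences)}.\label{known}
Let Assumptions \ref{a1}--\ref{a3} hold and let at least one adversary be informative. Suppose that each informative adversary uses \eqref{table}, with any choice of $\zeta^1,\zeta^2,s,\beta$ as above, and that the others keep their true likelihoods. Then the rows of \eqref{table} are positive PMFs, and the network is misled for both values of $\theta^{\star}$. For fixed choices and all sufficiently small $\epsilon$, condition \eqref{box} holds and every entry of \eqref{table} is at least $\epsilon$.
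\end{Thm}

\begin{proof}
The choice of $\beta$ means that $p_1+\beta p_2$ and $q_1+\beta q_2$ are nonzero and of opposite signs. Since
\begin{align*}
q_2(p_1+\beta p_2)-p_2(q_1+\beta q_2)=d,
\end{align*}
the first has the sign of $d$, which is that of $s$. Substituting \eqref{vertex}, we get
\begin{align}
u_{\ell}(p_1x_1+p_2x_2)&=S_1+u_{\ell}s(p_1+\beta p_2)>S_1,\label{i1}\\
-u_{\ell}(q_1x_1+q_2x_2)&=S_2-u_{\ell}s(q_1+\beta q_2)>S_2.\label{i2}
\end{align}
As $S_1,S_2\geq0$, one of $x_1,x_2$ is positive by \eqref{i1} and one is negative by \eqref{i2}. So $1$ lies strictly between $e^{x_1}$ and $e^{x_2}$, which says that \eqref{masses} is well defined and $0<\epsilon_2<\alpha$. Moreover, \eqref{masses} gives
\begin{align}
\epsilon_1=e^{x_1}(\alpha-\epsilon_2),\qquad\alpha-\epsilon_1=e^{x_2}\epsilon_2.
\end{align}
Thus both rows of \eqref{table} are positive PMFs, and the log-ratio of the second to the first is $x_1$ at $\zeta^1$, $x_2$ at $\zeta^2$ and $0$ elsewhere. The left-hand sides of \eqref{i1} and \eqref{i2} are therefore $R_{\ell,1}$ and $R_{\ell,2}$.

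Every informative adversary has $R_{\ell,j}>S_j\geq0$, and every other adversary has $R_{\ell,j}=0$. Hence $\gamma_1,\gamma_2>0$, and Theorem~\ref{threshold} applies.

Finally, let $\epsilon\to0$. Then $x_1,x_2$ stay fixed, $\alpha\to1$, and the four masses at $\zeta^1,\zeta^2$ are fixed positive multiples of $\alpha$. This proves the last claim.
\end{proof}

\subsection{Attacks with unknown network divergence}
If the aim is only to show that some attack succeeds, the construction above can be skipped. For an adversary $\ell$, let
\begin{align}
\mathcal{B}_{\ell}\triangleq\{\zeta:L_{\ell}(\zeta|\theta_1)>L_{\ell}(\zeta|\theta_2)\}.
\end{align}
Write the probabilities of this set under $\theta_1$ and $\theta_2$ as $c_{\ell}+h_{\ell}$ and $c_{\ell}-h_{\ell}$, respectively. With $\eta_{\ell}=|\mathcal{Z}_{\ell}|\epsilon<1$, obtain the distorted PMFs by normalizing the following weights over $\zeta$:
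\begin{align}
\begin{array}{c|cc}
&\zeta\in\mathcal{B}_{\ell}&\zeta\notin\mathcal{B}_{\ell}\\ \hline
\rule{0pt}{11pt}\widehat{L}_{\ell}(\zeta|\theta_1)\propto&\eta_{\ell}^{1-c_{\ell}}&1\\
\rule{0pt}{11pt}\widehat{L}_{\ell}(\zeta|\theta_2)\propto&1&\eta_{\ell}^{c_{\ell}}
\end{array}\label{direct}
\end{align}

\begin{Thm}{\bf (Deception with unknown divergences)}.\label{unknown}
Let Assumptions \ref{a1}--\ref{a3} hold and let at least one adversary be informative. If every adversary uses \eqref{direct}, then Assumption~\ref{a4} holds, and for all sufficiently small $\epsilon$ the network is misled for both values of $\theta^{\star}$.
\end{Thm}

\begin{proof}
An uninformative adversary has $\mathcal{B}_{\ell}=\emptyset$ and $c_{\ell}=0$, so its distorted PMFs are uniform and $R_{\ell,j}=0$. For an informative one, $h_{\ell}>0$ and neither $\mathcal{B}_{\ell}$ nor its complement is empty. All weights lie in $[\eta_{\ell},1]$ and both normalizing sums lie in $[1,|\mathcal{Z}_{\ell}|]$. Hence every probability is at least $\epsilon$, and
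\begin{align*}
\log\frac{\widehat{L}_{\ell}(\zeta|\theta_2)}{\widehat{L}_{\ell}(\zeta|\theta_1)}
=\big(\mathbf{1}\{\zeta\in\mathcal{B}_{\ell}\}-c_{\ell}\big)\log\frac1{\eta_{\ell}}+\rho_{\ell},
\end{align*}
where $|\rho_{\ell}|\leq\log|\mathcal{Z}_{\ell}|$. The term in parentheses has mean $h_{\ell}$ under $\theta_1$ and $-h_{\ell}$ under $\theta_2$. By \eqref{R}, for $j=1,2$,
\begin{align}
R_{\ell,j}\geq u_{\ell}\Big(h_{\ell}\log\frac{1}{|\mathcal{Z}_{\ell}|\epsilon}-\log|\mathcal{Z}_{\ell}|\Big).
\end{align}
Thus $\gamma_1,\gamma_2\to\infty$ as $\epsilon\to0$, and Theorem~\ref{threshold} applies.
\end{proof}

As in \cite[Thm.~3]{Source}, each distorted PMF gives little mass to the observations that favor its own hypothesis. The unequal exponents in \eqref{direct} are what guarantee success under both hypotheses, since they center the indicator of $\mathcal{B}_{\ell}$ between its two possible means. The attack depends only on $\epsilon$ and on the adversary's own model. How small $\epsilon$ must be still depends on the network.

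\section{Numerical Example}\label{example}
Consider one normal and one malicious agent, with all combination weights equal to $1/2$. Both observe the state through a binary symmetric channel with $(p_1,p_2)=(0.8,0.2)$ and $(q_1,q_2)=(0.2,0.8)$. Then $S_1=S_2=0.3\log4$, $d=0.6$ and $x_1'=-x_2'=\log4$.

In Theorem~\ref{known}, take $\beta=-1$ and $x_1=\log9$. This gives $x_2=-\log9$, $\epsilon_1=\epsilon_2=0.9$ and $\gamma_1=\gamma_2=0.3\log(9/4)>0$. Without the minus sign in \eqref{vertex}, the same choices would give $x_2=\log(16/9)$ and $\epsilon_1=-63/65$, although \eqref{box} would hold for every $\epsilon<0.1$.

In Theorem~\ref{unknown}, we have $c_{\ell}=0.5$, $h_{\ell}=0.3$ and $\rho_{\ell}=0$. Hence $R_{\ell,j}=0.15\log(1/(2\epsilon))$, and the network is misled under both hypotheses whenever $\epsilon<1/32$.

\section{Conclusions}
The threshold rule of \cite{Source} rests on two facts: the average log-belief ratio is a random walk, and no agent strays more than a constant from it. Given this rule, the attacks of \cite{Source} are verified by one sign computation, and the weights in \eqref{direct} establish the existence of an attack directly. The proof of \eqref{gap} uses bounded log-likelihood ratios, which the finite observation sets of the model provide. For unbounded ratios, a further argument such as that of \cite{Lalitha} is needed.

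\end{document}
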